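# Trading Team Size for Semantic Mind Changes in BC-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

For natural numbers $a$ and $m$, let $\mathrm{BC}^a_m$ denote behaviourally correct learning of recursive functions with at most $a$ anomalies and at most $m$ semantic mind changes. Jain, Stephan and Terwijn showed that a single learner needs $(m+1)(a+1)-1$ semantic mind changes, in the worst case, to remove the anomalies. They left open the relations between the corresponding team criteria. We prove that for finite teams in which one member has to succeed the optimal bound is $m+a$, and that the smallest team attaining it has exactly $\binom{m+a}{a}$ members. If $b<a$ anomalies may remain, the optimal bound is $m+a-b$. For fixed $a$ and $b<a$, the best bound for teams of size $l$ is $m+\Theta(1+m/l^{1/(a-b)})$. The optimal team is coordinated by a basis of a space of symmetric polynomials, and all lower bounds come from one finite injury construction.

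**Keywords.** Inductive inference, behaviourally correct learning, team learning, anomalies, mind changes.

## 1 Introduction

In Gold's model Ex of inductive inference [8], a learner reads the values of a recursive function and has to settle on one program for it. In the model BC of Bārzdiņš [2] and Case and Smith [4], the programs may keep changing, provided that almost all of them are correct. Both models become more powerful if the final programs may fail at a bounded number of arguments, called anomalies [4]. They also become more powerful if the learner is replaced by a team of which only one member has to succeed [13,14]. Smith [14] and Daley [6] studied how additional members can be used to remove anomalies.

Stephan and Terwijn [15] and Jain, Stephan and Terwijn [9] refined BC by counting *semantic* mind changes, that is, changes of the function computed by the hypothesis. They showed that anomalies can be paid for with such mind changes:
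$$\mathrm{BC}^a_m\subseteq \mathrm{BC}_{(m+1)(a+1)-1},$$
and the bound is optimal for a single learner [9, Theorem 16]. They named the relations between the team versions of these criteria as an open problem. Their witness for optimality does not limit large teams. It consists of the functions with a bounded number of nonzero values, and a large team learns these without any mind change. They did show that no finite team can do without mind changes on all classes in $\mathrm{BC}_1$ [9, Corollary 20].

We determine how far teams can improve the displayed inclusion. The product turns into a sum: $m+a$ semantic mind changes suffice, and no finite team can do with fewer. The least team that achieves this has $\binom{m+a}{a}$ members. For example, when $a=m=10$ a single learner needs 120 semantic mind changes. A team needs 20, and it reaches this number if and only if it has at least 184756 members. Section 3 states these results in a more general form.

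In Section 4 we construct the teams. The hypotheses are obtained by delaying and patching, as in [9, Theorem 16], and the new problem is to decide which member should output which hypothesis. We solve it by an exchange argument in a space of polynomials. The space is borrowed from the algebraic proofs of the set-pair theorem of Bollobás [3] and its skew version, due to Lovász [11], Frankl [7] and Kalai [10]; see also [1]. The skew theorem has been used in the analysis of online algorithms, for example in [5].

In Section 5 we prove the lower bounds. As in [4] and [9, Theorem 19], we build a self-describing program that is undefined at certain movable places. These places are organized along binary words with $a$ zeros and $m$ ones, and we count how many such words one team member can handle.

## 2 Preliminaries and Notation

For recursion theory we refer to Odifreddi [12]. We fix an acceptable numbering $\varphi$ and write $\varphi_{p,s}$ for the part of $\varphi_p$ computed within $s$ steps. The string of the first $t$ values of $f$ is $f[t]$. The prefix relation is $\preceq$, and $\varepsilon$ is the empty word. We put $\binom{s}{d}=0$ whenever $s<d$, also for negative $s$.

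When a function $f$ is understood, a program $p$ *fails* at $x$ if $\varphi_p(x)$ is undefined or different from $f(x)$. It *$s$-fails* at $x$ if the same holds for $\varphi_{p,s}(x)$. As $s$ grows, the set of arguments at which $p$ $s$-fails decreases to the set at which $p$ fails.

A *learner* is a recursive function that maps strings to programs or to the symbol "?". This symbol may only be output before the first program.

**Definition 1** ([9]) A learner $M$ makes a *semantic mind change* on $f$ at $t$ if $M(f[t])$ and $M(f[t+1])$ are programs for different partial functions. It $\mathrm{BC}^a_m$-*learns* the recursive function $f$ if it makes at most $m$ semantic mind changes on $f$ and, for almost all $t$, $M(f[t])$ is a program that fails at no more than $a$ arguments.

A class is in $[h,l]\mathrm{BC}^a_m$ if there are $l$ learners such that each function of the class is $\mathrm{BC}^a_m$-learned by at least $h$ of them. We omit $[1,1]$ and the superscript $0$.

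Throughout, $a,b,m,n$ are natural numbers, $h,k,l$ are positive integers, and
$$d=\max(a-b,0).$$

## 3 Teams and anomalies

If the $m$ mind changes of a learner are syntactic, its anomalies are easy to remove. The $j$-th of $m+1$ members waits for the $j$-th hypothesis and corrects it, using at most $a$ semantic mind changes. Semantic mind changes cannot be recognized when they occur, so they cannot be shared out in this way. The following theorem describes what is possible.

**Theorem 2**

(a) *There is an $l$ with $[1,k]\mathrm{BC}^a_m\subseteq[h,l]\mathrm{BC}^b_n$ if and only if $n\ge m+d$.*

(b) *$[1,k]\mathrm{BC}^a_m\subseteq[h,l]\mathrm{BC}_{m+a}$ if and only if $l\ge hk\binom{m+a}{a}$.*

(c) *For $a>b$, the least $l$ with $\mathrm{BC}^a_m\subseteq[1,l]\mathrm{BC}^b_{m+d}$ satisfies*
$$\binom{m+a}{d}\Big/\binom{a}{d}\ \le\ l\ \le\ \binom{m+d}{d}.$$

(d) *For $a>b$, the least $n$ with $\mathrm{BC}^a_m\subseteq[1,l]\mathrm{BC}^b_n$ satisfies*
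$$\max\Big\{d,\ \frac{m+1}{a\,l^{1/d}}\Big\}\ \le\ n-m\ \le\ d+\frac{2d^2(m+1)}{l^{1/d}}.$$

(e) *$\mathrm{BC}^1_m\subseteq[1,l]\mathrm{BC}_n$ if and only if $l(n-m)\ge m+1$.*

**Proof.** The upper bounds come from Theorems 4 and 5 below, and the lower bounds from Theorem 8.

For the inclusions in (a), (b) and (c), apply Theorem 4 to each of the $k$ given learners and take $h$ copies of each resulting learner. A team can always be enlarged by idle members. For the upper bound in (d), apply Theorem 5 with $c=\max(d,\lfloor l^{1/d}\rfloor)$, so that $\binom cd\le l$ and $c\ge l^{1/d}/2$. For the inclusion in (e), apply it with $c=l$.

Theorem 8 states that $[1,k]\mathrm{BC}^a_m\subseteq[h,l]\mathrm{BC}^b_n$ implies
$$l\binom{m+a-d}{m}\sum_{t=0}^{k-1}\binom{n-m-t}{d}\ \ge\ hk\binom{m+a}{m}.\tag{1}$$
If $n<m+d$, the sum is $0$, which completes (a). If $b=0$ and $n=m+a$, the left side is $l$, which completes (b). For $h=k=1$ and $a>b$, inequality (1) gives
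$$l\binom{n-m}{d}\ \ge\ \prod_{i=b+1}^{a}\frac{m+i}{i}\ =\ \binom{m+a}{d}\Big/\binom ad .$$
This yields the lower bounds in (c) and (e). The product is at least $((m+1)/a)^d$, and $\binom{n-m}{d}\le(n-m)^d$. Together with (a), this gives the lower bound in (d). $\square$

## 4 Distributing hypotheses

Fix a learner $M$. We describe a procedure that reads $f$ and produces a program $q_i$ in each round $i=1,2,\dots$ The members of a team will all run this procedure, and each $q_i$ will be output by one of them.

Let $t_0=s_0=z_0=0$ and $L_0(x)=\emptyset$ for all $x$. In round $i$ we search through the pairs $(t_i,s_i)$ with $t_i>t_{i-1}$, $s_i>s_{i-1}$ and $M(f[t_i])\neq{?}$. For each candidate pair we compute the following data.

- $p_i=M(f[t_i])$, and $E_i$ is the set of $x<t_i$ at which $p_i$ $s_i$-fails.
- $z_i$ is the least $z\ge z_{i-1}$ such that at most $b$ elements of $E_i$ are $\ge z$. Note that $z_i\le t_i$.
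- For $x<z_i$, let $\beta(x)$ be the round $j$ with $z_{j-1}\le x<z_j$, and let
$$L_i(x)=\{j:\ \beta(x)\le j\le i\text{ and each of }p_{\beta(x)},\dots,p_j\ s_i\text{-fails at }x\}.$$
For $x\ge z_i$, let $L_i(x)=\emptyset$.
- $A_i=\{x: i\in L_i(x)\}$, $\ D_i=\{x: L_i(x)\ne\emptyset,\ i\notin L_i(x)\}$ and $K_i=\{\max L_i(x):x\in D_i\}$.

We accept the first pair for which $|E_i|\le a$ and $|K_i|\le m$. Then $q_i$ is a program that agrees with $f$ below $z_i$ and with $\varphi_{p_i}$ elsewhere.

The set $L_i(x)$ is empty or an interval beginning with $\beta(x)$. It is the apparent lifetime of the anomaly $x$. Thus $A_i$ contains the anomalies that seem to persist, and $D_i$ those that $M$ seems to have repaired. The true lifetime is
$$L(x)=\{j\ge\beta(x):\text{ each of }p_{\beta(x)},\dots,p_j\text{ fails at }x\},$$
which we take to be empty if $\beta(x)$ is never defined. Since the $s_i$ increase,
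$$L(x)\cap[1,i]\ \subseteq\ L_i(x)\ \subseteq\ L_{i-1}(x)\cup\{i\}.\tag{2}$$
In particular, $j\in L_i(x)$ implies $x\in A_j$.

**Lemma 3** *Suppose that $M$ $\mathrm{BC}^a_m$-learns $f$.*

(a) *Every round terminates.*

(b) *$|A_i|\le d$ and $|A_i\cup D_i|\le d(m+1)$ for all $i$.*

(c) *Almost all $q_i$ fail at no more than $b$ arguments.*

(d) *For every set $R$ of rounds, the sequence $(q_i)_{i\in R}$ has at most $m+|\{x:L(x)\cap R\ne\emptyset\}|$ semantic mind changes.*

**Proof.** The $p_i$ form a subsequence of the hypotheses of $M$. Hence there are at most $m$ rounds $j$ with $\varphi_{p_j}\ne\varphi_{p_{j+1}}$.

(a) Take $t_i$ so large that $p_i$ fails at no more than $a$ arguments. Take $s_i$ so large that, for $p_1,\dots,p_i$ and arguments below $t_i$, $s_i$-failure coincides with failure. Then $|E_i|\le a$. For every $j\in K_i$ there is an argument at which $p_j$ fails and $p_{j+1}$ does not, so $|K_i|\le m$.

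(b) Put $A_0=\emptyset$. If $z_i=z_{i-1}$, then $A_i\subseteq A_{i-1}$. Otherwise, by minimality, exactly $b$ elements of $E_i$ are $\ge z_i$. The set $A_i$ is contained in the remaining part of $E_i$, so $|A_i|\le a-b$. The first bound follows by induction. The second follows because $D_i\subseteq\bigcup_{j\in K_i}A_j$.

(c) Almost all $p_i$ compute the same partial function, which differs from $f$ on a finite set $E$. For large $i$ we have $E\subseteq E_i$, so at most $b$ elements of $E$ are $\ge z_i$.

(d) Consider consecutive elements $i<i'$ of $R$. For all but at most $m$ such pairs, the programs $p_i,\dots,p_{i'}$ compute the same partial function. If for such a pair $\varphi_{q_i}\ne\varphi_{q_{i'}}$, then these programs fail at some $x$ with $z_i\le x<z_{i'}$. So $i<\beta(x)\le i'$ and $i'\in L(x)$. Different pairs give different $x$. $\square$

An effective rule that gives each round to one of $l$ members defines a team. On input $\sigma$, a member runs the procedure for $|\sigma|$ steps, stopping early if a value outside $\sigma$ is needed. It outputs $q_i$ for the last round $i$ given to it so far, or "?" if there is none.

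If $M$ $\mathrm{BC}^a_m$-learns $f$, some member receives infinitely many rounds, and by Lemma 3(c) almost all its hypotheses have at most $b$ anomalies. By Lemma 3(d), it therefore remains to bound the number of true lifetimes that contain rounds of any one member.

**Theorem 4** $\mathrm{BC}^a_m\subseteq\big[1,\binom{m+d}{d}\big]\mathrm{BC}^b_{m+d}$.

**Proof.** Let $V$ be the space of symmetric polynomials in $\mathbb Q[Y_1,\dots,Y_m]$ that have degree at most $d$ in each variable. The monomial symmetric polynomials with exponents $d\ge e_1\ge\dots\ge e_m\ge0$ form a basis, so $V$ has dimension $l=\binom{m+d}{d}$.

Each member $\mu\in\{1,\dots,l\}$ holds a polynomial $F_\mu$. Initially these are the elements of the basis just described. We maintain the following conditions at the end of each round $i$.

(I) $F_1,\dots,F_l$ is a basis of $V$.

(II) If a round in $L_i(x)$ has been given to $\mu$, then $F_\mu$ vanishes at every point that has $x$ as a coordinate.

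Round $i$ is assigned as follows. For each $j\in K_i$, take the least $x\in D_i$ with $\max L_i(x)=j$. Let $\xi\in\mathbb Q^m$ have these at most $m$ numbers as coordinates, and let any remaining coordinates be $-1$. Put
$$G=\prod_{j=1}^m\ \prod_{x\in A_i}(Y_j-x).$$
We have $G\in V$ by Lemma 3(b), and $G(\xi)\ne0$ because $A_i\cap D_i=\emptyset$. Write $G=\sum_\nu c_\nu F_\nu$. There is a least $\mu$ with
$$c_\mu F_\mu(\xi)\neq0 .$$
Give round $i$ to $\mu$ and replace $F_\mu$ by $G$. Since $c_\mu\ne0$, condition (I) is preserved.

We claim that this member $\mu$ has the following property.

$(*)$ If $L_i(x)$ contains a round given to $\mu$, then $x\in A_i$.

Suppose instead that $x\in D_i$ and that $j\in L_i(x)$ was given to $\mu$. Then $j<i$. Let $x'$ be the coordinate of $\xi$ chosen for $\max L_i(x)$. As $x'\le x$, we have $\beta(x')\le\beta(x)$ and hence $L_i(x)\subseteq L_i(x')$. By (2), $j\in L_{i-1}(x')$. Condition (II) for round $i-1$ now shows that the old polynomial $F_\mu$ vanishes at $\xi$. This contradicts the choice of $\mu$ and proves $(*)$.

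Condition (II) holds for $\mu$ by $(*)$ and the definition of $G$. For the other members it is preserved by (2).

Finally, let $R$ be the set of rounds of any one member, and consider finitely many $x$ with $L(x)\cap R\ne\emptyset$. Choose a round from each of these intersections, and let $i$ be the largest round chosen. By (2) and $(*)$, all these $x$ belong to $A_i$. So there are at most $d$ of them, and by Lemma 3(d) the member makes at most $m+d$ semantic mind changes. $\square$

For smaller teams we spread the anomalies evenly over the members.

**Theorem 5** *Let $c\ge d\ge1$ and $n=m+d\lceil d(m+1)/c\rceil$. Then $\mathrm{BC}^a_m\subseteq\big[1,\binom cd\big]\mathrm{BC}^b_n$.*

**Proof.** Take $c$ colours, and one member for each set of $d$ colours. In round $i$, colour the uncoloured elements of $A_i$ one after the other. Each gets a colour that is least frequent among the elements of $A_i\cup D_i$ already coloured. Then give the round to a member whose set contains the colours of all elements of $A_i$.

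By Lemma 3(b), when an element is coloured, fewer than $d(m+1)$ other elements of $A_i\cup D_i$ have a colour. So at most $\lceil d(m+1)/c\rceil-1$ of them have the colour chosen.

An argument $x$ with $L(x)\ne\emptyset$ is coloured in round $\beta(x)$, and by (2) it lies in $A_i\cup D_i$ for all $i\ge\beta(x)$. Hence at most $\lceil d(m+1)/c\rceil$ such arguments have any given colour. If a member receives a round $i\in L(x)$, then $x\in A_i$, so the colour of $x$ is one of that member's $d$ colours. Lemma 3(d) gives the bound. $\square$

In both theorems every member, successful or not, respects the mind change bound on the functions learned by $M$. The lower bound below requires the bound only of the successful members.

## 5 A lower bound

A learner can simulate an anomaly or a semantic mind change and later withdraw it, by letting an old program converge. We use this to test a team against every order in which $a$ anomalies and $m$ mind changes can occur. Such an order is a binary word, with $0$ for an anomaly and $1$ for a mind change.

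Before a mind change, the learner can insert an additional anomaly, which the mind change then repairs. This costs the learner nothing. A team member that has already corrected this anomaly, however, has spent a mind change on it. Such anomalies are the dead $0$-nodes of the next definition.

**Definition 6** A *node* is a pair $(j,v)$, where $1\le j\le k$ and $v$ is a binary word with at most $a$ zeros and at most $m$ ones. It is a *root* if $v=\varepsilon$, and otherwise a *$0$-node* or a *$1$-node* according to the last letter of $v$. It is a *leaf* if $v$ has exactly $a$ zeros and $m$ ones. Nodes are ordered first by $j$ and then lexicographically, with a word preceding its extensions.

Let $\lambda=(j,w)$ be a leaf. The nodes $(j,v)$ with $v\preceq w$ are *live* at $\lambda$. The roots $(j',\varepsilon)$ with $j'<j$ and the nodes $(j,v0)$ with $v1\preceq w$ are *dead* at $\lambda$. A node is *present* if it is live or dead.

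A set $X$ of nodes *serves* $\lambda$ if the following hold at $\lambda$.

(S1) $X$ contains the live root, all live $1$-nodes, and all but at most $b$ of the live $0$-nodes.

(S2) $X$ contains at most $n+1$ present nodes.

There are $k\binom{m+a}{m}$ leaves. We need three facts about the order.

(N1) All nodes present at $\lambda$ are $\le\lambda$. If $(j,v)$ is present, the present nodes before it are the roots $(j',\varepsilon)$ with $j'<j$, the nodes $(j,v')$ with $v'\prec v$, and the nodes $(j,v'0)$ with $v'1\preceq v$. So they do not depend on $\lambda$. If $(j,v1)$ is present and $(j,v0)$ is a node, then $(j,v0)$ is dead and is the present node directly before $(j,v1)$.

(N2) For a node $u$, let $\lambda(u)$ be the least leaf $\ge u$. It is obtained by appending the missing zeros and then the missing ones. So $u$ is live at $\lambda(u)$.

(N3) If $\lambda'$ is the next leaf after $\lambda$, there is a node $u$, live at $\lambda$ and present at $\lambda'$, such that all nodes after $u$ that are present at $\lambda'$ are $>\lambda$. If both leaves have first component $j$, take $u=(j,v0)$, where $v$ is the longest common prefix of their words. Otherwise take the live root of $\lambda$.

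**Lemma 7** *A set of nodes serves at most $\binom{m+a-d}{m}\sum_{t=0}^{k-1}\binom{n-m-t}{d}$ leaves.*

**Proof.** Let $X$ be the set. It can serve a leaf $(j,w)$ only if $(j,\varepsilon)\in X$. Fix such a $j$, let $t$ be the number of earlier roots in $X$, and put $s=n-m-t$. Different $j$ give different $t$. So it suffices to show that $X$ serves at most $\binom sd\binom{m+a-d}{m}$ leaves $(j,w)$.

Call a word $v$ *marked* if $(j,v0)\in X$. Call a letter of $w$ marked if the prefix preceding it is marked. Suppose that $X$ serves $(j,w)$. Each marked letter gives a present $0$-node in $X$, which is live if the letter is $0$ and dead if it is $1$. In addition, $X$ contains $t+1$ present roots and $m$ present $1$-nodes. By (S2), $s\ge0$ and at most $s$ letters are marked. By (S1), at least $d$ zeros are marked.

Let $\alpha$ consist of the marked letters up to and including the $d$-th marked zero, with $\alpha=\varepsilon$ if $d=0$. Let $\gamma$ consist of all other letters of $w$, in order. We can recover $w$ from $\alpha$ and $\gamma$ letter by letter. If the prefix obtained so far is marked and $\alpha$ is not used up, take the next letter of $\alpha$. Otherwise take the next letter of $\gamma$.

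Padding $\alpha$ with ones gives a word of length $s$ with exactly $d$ zeros, and this word determines $\alpha$. So there are at most $\binom sd$ choices for $\alpha$. The word $\gamma$ has $a-d$ zeros, and its number of ones is at most $m$ and is determined by $\alpha$. This leaves at most $\binom{m+a-d}{m}$ choices for $\gamma$. $\square$

**Theorem 8** *For all $a,m,k$ there is a class $\mathcal C\in[1,k]\mathrm{BC}^a_m$ such that, for all $b,n,h,l$, if $\mathcal C\in[h,l]\mathrm{BC}^b_n$ then*
$$l\binom{m+a-d}{m}\sum_{t=0}^{k-1}\binom{n-m-t}{d}\ \ge\ hk\binom{m+a}{m}.$$

**Proof.** *The class.* Effectively identify natural numbers with triples $(i,B,c)$, consisting of a *flag* $i\in\{0,1\}$, a finite set $B$ and a *tag* $c\in\mathbb N$. Let the number $0$ correspond to $(0,\emptyset,0)$. Write $B(y)$ for the set in the triple $y$. For a string $\sigma$, let
$$P(\sigma)=\bigcup_{1\le x<|\sigma|}\big(B(\sigma(x))\cap[0,x]\big).$$

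For $1\le j\le k$, the learner $M_j$ outputs "?" as long as fewer than $j$ of the values $\sigma(1),\sigma(2),\dots$ have flag $1$. After that it outputs a program that agrees with $\sigma$ on $P(\sigma)$ and with $\varphi_{\sigma(0)}$ elsewhere. Let $\mathcal C$ consist of the functions that some $M_j$ $\mathrm{BC}^a_m$-learns.

Suppose for a contradiction that $N_1,\dots,N_l$ witness $\mathcal C\in[h,l]\mathrm{BC}^b_n$ and that the inequality is false.

*The construction.* We build a partial recursive function $\psi$, uniformly in a parameter $e$. By the Recursion Theorem we may assume that $\varphi_e=\psi$. At each moment we have:

- a string $\sigma$ with $\sigma(0)=e$, and a *current leaf*, to which the words live, dead and present refer;
- for each present node $u$, an interval $I_u$ of positive arguments of $\sigma$, called its *gap*;
- for each node $u$, a set $S_u\subseteq\{1,\dots,l\}$, and for each $\mu\in S_u$ a program $r(u,\mu)$.

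The gaps are disjoint and occur in the order of their nodes. The gap of a $0$-node has one element, and every other gap has $b+1$ elements. The part of $\psi$ defined so far is the restriction of $\sigma$ to the arguments outside the gaps. Values of $\sigma$ will be changed only inside gaps. We write $X_\mu=\{u:\mu\in S_u\}$.

To *label* $I_u$, choose a tag $c$ not used before and let $\sigma$ take the value $(0,\emptyset,c)$ on $I_u$, with two exceptions.

- If $u$ is a root, the last element of $I_u$ gets the value $(1,I_u,c)$.
- If $u=(j,v1)$, the last element of $I_u$ gets the value $(0,I_u\cup I_{(j,v0)},c)$. The set $I_{(j,v0)}$ is omitted if $(j,v0)$ is not a node.

To *open* a gap, append a new interval to the domain of $\sigma$ and label it. To *close* a gap, cease to regard it as a gap and define $\psi$ to equal $\sigma$ on it.

Suppose that $u$ is present both at the current leaf and at a leaf $\lambda'$. To *move to $\lambda'$ at $u$*, close the gaps of all nodes after $u$ and make $\lambda'$ current. Then open gaps, in order, for the nodes after $u$ that are present at $\lambda'$. By (N1), exactly the present nodes have gaps afterwards.

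Initially $\sigma$ consists of the single value $e$, the first leaf is current, and all $S_u$ are empty. We open gaps for the present nodes in order. At stage $s=1,2,\dots$, append a $0$ to $\sigma$ and carry out the first of the following steps that applies, if any. All choices are made in some fixed effective way.

1. *There are present nodes $u'<u$, a member $\mu\in S_{u'}$ and an $x\in I_u$ with $\varphi_{r(u',\mu),s}(x)=\sigma(x)$.* Overwrite $\sigma$ with $0$ on the gaps of all nodes after $u$, and label $I_u$ afresh. Empty the sets $S_{u''}$ for all $u''\ge u$. Move to $\lambda(u)$ at $u$.

2. *There are a live node $u$, a member $\mu\notin S_u$, a prefix $\tau\preceq\sigma$ and an $x\in I_u$ such that $r=N_\mu(\tau)$ is a program with $\varphi_{r,s}(x)=\sigma(x)$.* Put $\mu$ into $S_u$ and let $r(u,\mu)=r$. Empty the sets $S_{u''}$ for all $u''>u$. Move to $\lambda(u)$ at $u$.

3. *For at least $h$ members $\mu$, the set $X_\mu$ serves the current leaf.* If this is the last leaf, halt. Otherwise move to the next leaf at the node given by (N3).

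We call a step of type 1 or 2 a *restart at $u$*. The following observation will be used twice.

$(\dagger)$ If the current leaf is $\ge u$ and there is no later restart at a node $<u$, then no gap for $u$ is opened later.

Indeed, under this assumption the current leaf stays $\ge u$. A restart opens gaps only for nodes after its own node, and Step 3 opens gaps only for nodes after the old leaf.

**Claim 1.** *The construction does not halt.*

At every moment, each leaf before the current one is served by $X_\mu$ for at least $h$ members $\mu$. Step 3 clearly preserves this. A restart at $u$ changes no set $S_{u'}$ with $u'<u$. The leaves before $\lambda(u)$ are $<u$, so they preceded the old current leaf, and all nodes present at them are $<u$. Thus restarts preserve the property as well.

If the construction halted, each of the $k\binom{m+a}{m}$ leaves would be served for at least $h$ members. Lemma 7 would then give the inequality that we assumed to be false.

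**Claim 2.** *Only finitely many steps are carried out.*

We show by induction on $u$ that there are finitely many restarts at $u$. Wait until all restarts at earlier nodes are over. From then on, the programs $r(u',\mu)$ with $u'<u$ form a fixed finite collection. By $(\dagger)$, from some stage on $u$ either has no gap or keeps a fixed gap $I_u$. In the first case there are no further restarts at $u$.

In the second case, the programs in the collection take only finitely many values on $I_u$. Step 1 at $u$ requires one of these values to carry the current tag of $I_u$, and it replaces that tag by a new one. So it occurs finitely often. After that, Step 2 at $u$ occurs at most $l$ times.

This completes the induction. After the last restart, Step 3 can occur only finitely often.

By Claims 1 and 2 there is a final leaf $\lambda=(j,w)$, with final gaps and final sets $S_u$. The string $\sigma$ converges to a function $f$ that is almost everywhere $0$ and hence recursive. The function $\psi=\varphi_{f(0)}$ is undefined on the final gaps and equals $f$ elsewhere.

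**Claim 3.** *$M_j$ $\mathrm{BC}^a_m$-learns $f$.*

We first check that if $x\ge1$ lies outside the final gaps, then $f(x)$ has flag $0$ and $B(f(x))\subseteq\operatorname{dom}\psi$. This is clear for appended zeros and for gaps closed in Step 1.

In Steps 2 and 3, the move takes place at a node that is live before the move. So no gap of a root is closed. By (N1), if the gap of a node $(j',v1)$ is closed, then so is the gap of $(j',v0)$, if that node exists. Thus the labels in the closed gaps have flag $0$ and refer only to closed gaps, as required.

It follows that the values with flag $1$ among $f(1),f(2),\dots$ occur exactly at the ends of the gaps of the $j$ present roots. So $M_j$ outputs its first program when it has read the last of these gaps. This program agrees with $f$ on $\operatorname{dom}\psi$ and on the gaps of the roots, and is undefined elsewhere.

Afterwards the function computed changes only at the ends of the gaps of the $m$ live $1$-nodes. Each change adds that gap, together with the gap of the preceding dead $0$-node if there is one. In the end, only the gaps of the $a$ live $0$-nodes are missing. This proves the claim.

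**Claim 4.** *If $N_\mu$ $\mathrm{BC}^b_n$-learns $f$, then $X_\mu$ serves $\lambda$.*

On some prefix of $f$, $N_\mu$ outputs a program that fails at no more than $b$ arguments. This program is correct somewhere in the gap of the live root and somewhere in the gap of each live $1$-node, because these gaps have $b+1$ elements. It is also correct on the gaps of all but at most $b$ live $0$-nodes. Since Step 2 does not apply at large stages, $\mu\in S_u$ for all these nodes $u$. This is (S1).

For (S2), let $u$ be present with $\mu\in S_u$, and consider the step at which $\mu$ last entered $S_u$. Since then there has been no restart at an earlier node and no Step 1 at $u$. By $(\dagger)$, $u$ has kept its gap. That step closed the gaps of all later nodes, and new gaps are opened only beyond the string then current. So this string has never been altered and is a prefix of $f$.

Hence $N_\mu$ outputs $r(u,\mu)$ on a prefix of $f$, and this program agrees with $f$ somewhere in $I_u$. On the other hand, Step 1 does not apply at large stages. So if $u'<u$ is present and $\mu\in S_{u'}$, then $r(u',\mu)$ fails everywhere in $I_u$.

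Thus the programs $r(u,\mu)$, for the present nodes $u\in X_\mu$, compute pairwise different partial functions. As $N_\mu$ makes at most $n$ semantic mind changes on $f$, there are at most $n+1$ such nodes. This is (S2).

By Claim 3, $f\in\mathcal C$, so at least $h$ members $\mathrm{BC}^b_n$-learn $f$. By Claim 4, the condition of Step 3 holds at all large stages. This contradicts Claims 1 and 2. $\square$

Theorem 2 does not settle all inclusions between the team criteria. When $0<b<a$, part (c) determines the least team size at the optimal mind change bound only up to a factor of $\binom ab$. For $a\ge2$, part (d) gives the tradeoff at intermediate team sizes only up to factors depending on $a$. The exact values in these cases remain open. We have also not considered the simulation of teams in which more than one member is required to succeed.
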